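# Self-Touch Determines the Body Schema up to Similarity, for Spatial Chains with at Least Four Joints and Generic Skins

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask what a robot can learn about its body if it senses only its joint angles and whether two of its links are touching. The links are rigid, the joints are revolute, and consecutive axes are distinct. The axes, their order and both touching surfaces are unknown. We prove that, for generic smooth surfaces, any exactly known open piece of the set of regular touching postures determines the axes, their order and the touched parts of both surfaces, if and only if there are at least four joints whose axes are neither all concurrent nor all parallel. The remaining ambiguities are a similarity, a transfer of uniform thickness between the surfaces, and the choice of base. When the joint order is known and there are at least six joints, an explicit nondegeneracy condition replaces genericity. If the surfaces are also asymmetric, we give a direct reconstruction, and we show that a number of noisy touches linear in the number of joints determines the axes stably among models of bounded smoothness.

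## 1. Introduction

A robot that learns its own geometry is normally given some geometry to start from. A stereo camera supplies Cartesian positions, a calibrated skin supplies the location of a contact, or a design file supplies the shape of a fingertip. It is natural to ask whether any of this is necessary.

Hersch, Sauser and Billard [5] learn the axes of a humanoid from vision, and sketch a tactile version in which the positions of the touch sensors on the limbs are given. In both versions the order of the joints is known. They point out that a robot can only learn a *subjective* body schema, which does not distinguish bodies that produce the same sensations. Their wider aim is to show how a representation of space can arise from sensorimotor regularities.

We determine the subjective body schema for a very poor sense. The robot is blind and its skin returns one bit. All it can collect is a hypersurface $H$ in joint space, made of the postures in which two links touch. Two unknown surfaces are available to absorb errors in the axes, so one might expect many bodies to produce the same $H$. We prove three results to the contrary.

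- For generic skins, an arbitrarily small piece of $H$ determines the chain, its joint order and the touched parts of the skins, up to the unavoidable ambiguities. This holds for every chain with distinct consecutive axes that has at least four joints and is neither spherical nor planar. It fails for the other chains with distinct consecutive axes (Theorem 1).
- With known joint order and at least six joints, a nondegeneracy condition at one touch suffices, whatever the skins. A stronger condition also recovers unknown nonlinear distortions of the encoders (Theorem 2).
- Under the first of these conditions, and for asymmetric skins, the body can be computed from $H$ without an initial guess. For $n$ joints, $O(n)$ touches with error $\delta$ fix the axes to within $O(\delta^{1-\varepsilon})$ among models of bounded smoothness, with a constant that depends on the body (Theorem 3).

Section 2 reviews earlier work and Section 3 sets up the model. Section 4 states the identifiability theorems and Section 5 describes the reconstruction. Sections 6 and 7 discuss the results. The proofs are in the appendices.

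## 2. Related work

Bennett and Hollerbach [2] calibrate a chain from joint readings by constraining its endpoint, which leaves the overall scale free. Roncone et al. [16] and Stepanova et al. [18] close the chain by self-touch, using a skin that reports the contact position. Limoyo et al. [8] touch surfaces that are also measured by a vision sensor. In the other direction, known kinematics have been used to estimate link shapes [11] and skin layouts [17].

The closest work is that of Tenhumberg, Sievers and Bäuml [19], who calibrate a hand from contact detection and joint angles only. Their fingertip shapes are known, and they assess identifiability from the kernel of a Jacobian at the nominal parameters. Debus, Dupont and Howe [4] use Taylor expansions to test the identifiability of contact models with finitely many parameters. Here both surfaces are unknown functions, and the competing chain may be arbitrarily far from the true one. We know of no earlier uniqueness theorem in this setting. In the language of [9], we recover both the robot and the obstacle from a piece of the boundary of the configuration-space obstacle.

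The idea that space is known through its group of displacements is Poincaré's [14]. Philipona et al. [12, 13] extract the dimension and the Lie algebra of this group from movements that compensate changes in a rich sensory input. Laflaquière et al. [7] learn the space of end-effector configurations from an uncalibrated camera, without recovering its metric. Hoffmann [6] discusses the inference of the body in space from self-touch as a theoretical problem.

Our tools are classical. Equations (2) and (3) below are forms of the contact kinematics of Montana [10] and of the obstacle curvature of Rimon and Burdick [15]. Contact elements, moment maps and Poisson brackets are treated in [1], and semialgebraic sets in [3].

## 3. A model of self-touch

### 3.1. *Kinematic chains*

Let $\mathfrak g=\mathfrak{se}(3)$. A twist $\xi=(\omega,v)\in\mathfrak g$ has velocity field $\xi(x)=\omega\times x+v$. It is *revolute* if $|\omega|=1$ and $\omega\cdot v=0$, and it then describes an oriented axis. The path between two links of a kinematic tree is a chain

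$$F(\theta)=e^{\theta_1\xi_1}\cdots e^{\theta_n\xi_n},\qquad n\ge2, \tag{1}$$

with revolute twists $\xi_i$. Write $F_j$ for the product of the first $j$ factors, and $\xi_i(\theta)=\mathrm{Ad}_{F_{i-1}(\theta)}\xi_i$ for the current twists. Then $\partial_j\xi_i(\theta)$ equals $[\xi_j(\theta),\xi_i(\theta)]$ if $j<i$, and zero otherwise. Any posture can be taken as the zero posture, so unknown encoder offsets are already part of the model.

We assume that consecutive axes of the true chain are distinct. The chain is *spatial* if its axes are neither all concurrent nor all parallel. This does not depend on the posture.

A force $p\ne0$ applied at $x$ defines a wrench $w\in\mathfrak g^*$ by $\langle w,\xi\rangle=p\cdot\xi(x)$. These wrenches form a five-dimensional cone $\mathcal C$. Those with $|p|=1$ form the four-dimensional space $\mathcal L$ of oriented lines.

### 3.2. *Skins and touches*

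A *contact element* is a pair $b=(x,\nu)\in\mathbb R^3\times S^2$. A *skin* is a smooth two-dimensional submanifold of contact elements on which $\nu\cdot dx=0$. A smooth surface with its unit normals is a skin. So is a pointed fingertip, with $x$ fixed and $\nu$ free.

Let $V_b$ be the four-dimensional kernel of $\nu\cdot dx$ at $b$. It carries the symplectic form $\Omega=d(\nu\cdot dx)$, and the tangent plane of a skin is a Lagrangian plane in $V_b$. For a smooth surface this plane is the graph of the shape operator.

A *body* consists of a chain, a skin $B$ on its first link, and a skin $A$ on its last link. We orient $B$ outwards and $A$ inwards. A *touch* is a pair $(\theta,b)$ with

$$b\in B,\qquad a:=F(\theta)^{-1}b\in A.$$

Let $w$ be the unit force along the normal line of $b$, and let $\tau_i=\langle w,\xi_i(\theta)\rangle$ be its joint torques. Let $\ell_B$ and $\ell_A$ be the tangent planes at $b$ of $B$ and $F(\theta)A$. The touch is *regular* if $\tau\ne0$ and $V_b=\ell_A\oplus\ell_B$. For smooth surfaces the second condition says that the relative curvature is nondegenerate.

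By transversality, the regular touches form a manifold of dimension $n-1$. For a joint velocity $u$, put $\eta_u=\sum_i u_i\xi_i(\theta)$, and let $\eta_u(b)$ be the velocity that this twist gives to $b$. Differentiating $b=F(\theta)a$ gives

$$\eta_u(b)=db(u)-da(u),\qquad db(u)\in\ell_B,\quad da(u)\in\ell_A, \tag{2}$$

where $da$ is transported by $F(\theta)$. Applying $\nu\cdot dx$ gives $\tau\cdot u=0$. The regular touches therefore project locally to a hypersurface in joint space with normal $\tau$.

A *touch patch* is a connected hypersurface $H$ carrying a smooth family of regular touches $(\theta,b(\theta))$. We then say that the body *explains* $H$. The robot knows $H$, but not $b(\theta)$.

The curvature of $H$ is described by the symmetric form $Q(u,v)=u\cdot d\tau(v)$ on $\tau^\perp$. It satisfies

$$Q(u,v)=N(u,v)+\Omega\big(da(u),db(v)\big),\qquad N(u,v)=\sum_{j<i}u_iv_j\,\big\langle w,[\xi_j(\theta),\xi_i(\theta)]\big\rangle . \tag{3}$$

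Indeed, differentiating the twists in $\tau$ gives $N$. Differentiating $w$ gives $\Omega(db(v),\eta_u(b))$, which equals the second term by (2).

### 3.3. *Subjective body schema*

The following operations do not change the touching postures.

1. Apply a similarity $s$, possibly with a reflection, to both skins, and replace $F$ by $sFs^{-1}$.
2. Apply the *offset* $(x,\nu)\mapsto(x+c\nu,\nu)$ to both skins. One skin grows by $c$ and the other shrinks by $c$.
3. Change conventions, by reversing all normals or by reading the body backwards as $(F^{-1},B,A)$.

Two bodies explaining $H$ are *equivalent* if these operations give them the same joint order, the same twists and the same contact elements $b(\theta)$ on $H$. The question is whether touch leaves any further ambiguity.

## 4. Identifiability

### 4.1. *Generic skins*

Here the true skins are closed oriented embedded surfaces, with the $C^\infty$ topology on embeddings. A set of pairs $(A,B)$ is *residual* if it contains a countable intersection of dense open sets. Such a set is dense.

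**Theorem 1.** *Fix a chain with $n\ge2$ joints and distinct consecutive axes.*

*(a) Suppose that $n\ge4$ and the chain is spatial. Then a residual set of pairs $(A,B)$ has the following property. For every touch patch $H$, every body that explains $H$, with its $n$ joints in any order, is equivalent to the true one.*

*(b) Suppose that $n\le3$ or the chain is not spatial. Then, whatever the skins, every touch patch contains a smaller patch that is explained by an inequivalent body.*

The proof is given in Appendix B. The true axes need not be generic, so spherical shoulders, spherical wrists and runs of parallel axes are all allowed. No genericity is asked of the competing body.

The idea is that the normal of $H$ confines a competitor's contact force to a curve, and (3) then leaves finitely many candidates. Third derivatives show that the competitor's force cannot depend on the curvatures of the true skins. This yields a map that intertwines the two chains, and such a map must come from a similarity.

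### 4.2. *Arbitrary skins*

Designed surfaces are often planes, spheres or points, so a condition that can be checked is also useful. A set of joints *sweeps* a skin at a touch if their velocities $\xi_i(\theta)(b)$, together with the tangent plane of the skin, span the five-dimensional tangent space of $\mathbb R^3\times S^2$. For a pointed fingertip this means that they move the tip in three independent directions.

**Theorem 2.** *Let $\theta=0$ be a regular touch at which every $\tau_i$ is nonzero. Suppose that, for some $k<l$, joints $1,\dots,k$ sweep $B$ and joints $l,\dots,n$ sweep $A$.*

*(a) If axes $k,\dots,l$ are neither all concurrent nor all parallel, then every body with the same joint order that explains $H$ near $0$ is equivalent to the true one near $0$.*

*(b) If axes $k+1,\dots,l-1$ are neither all concurrent nor all parallel, the same holds when the competitor uses angles $h_i(\theta_i)$, for arbitrary local diffeomorphisms $h_i$ fixing $0$. In particular, $h_i(t)=\pm t$ near $0$.*

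The proof is given in Appendix C. For any two skins in regular contact, the hypotheses of (a) hold with $k=3$ and $l=n-2$ for almost every choice of $n\ge6$ axes. This is because revolute twists span $\mathfrak g$, which acts transitively on contact elements. The same is true of (b) for $n\ge8$.

## 5. Reconstruction

Assume the hypotheses of Theorem 2(a). Assume also that the skins are *asymmetric of order $r$*: on each skin, the normal velocity $\nu\cdot\eta(x)$ of every nonzero twist $\eta$ has a nonzero $r$-jet at the contact.

### 5.1. *Procedure*

Choose three joints $I\subset\{1,\dots,k\}$ that sweep $B$, and three joints $J\subset\{l,\dots,n\}$ that sweep $A$. Orient $H$. Let $\Lambda_0$ be the set of pairs $(\theta,\tau)$ in which $\theta\in H$ vanishes outside $I\cup J$, and $\tau\in\mathbb R^n$ is a positive multiple of the normal of $H$ at $\theta$. The six numbers $(\theta_I,\tau_I)$ are local canonical coordinates on $\Lambda_0$.

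1. Regard $\tau_k,\dots,\tau_l$ as functions of these coordinates. Take Poisson brackets until their linear span stops growing. The result is a six-dimensional Lie algebra isomorphic to $\mathfrak g$.
2. Choose a basis $P_1,P_2,P_3,M_1,M_2,M_3$ with the commutation relations of linear and angular momentum. These functions are the contact force and its moment. The choice of basis fixes the similarity.
3. Solve $\tau_i=\omega_i\cdot M+v_i\cdot P$ for the constant twist $(\omega_i,v_i)$. Use all of $\Lambda_0$ if $k\le i\le l$, the subset $\theta_I=0$ if $i<k$, and the subset $\theta_J=0$ if $i>l$.
4. Put $\nu=P/|P|$ and $x_\perp=P\times M/|P|^2$. The contact point is $x_\perp+c\nu$, where $|P|\,dc=-\tau_I\cdot d\theta_I-P\cdot dx_\perp$. The constant of integration fixes the offset. The subsets $\theta_I=0$ and $\theta_J=0$ give $B$ and $A$.

These steps are justified in Appendix D.

### 5.2. *Finitely many noisy touches*

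Pick $j_0\in J$ and write $H$ as a graph $\theta_{j_0}=g(y)$, where $y$ collects the other angles. The robot measures $g(y)$ by holding $y$ and turning joint $j_0$ until it feels contact.

**Theorem 3.** *Under the assumptions of this section, for every $\varepsilon>0$ there is an integer $q$, depending only on $\varepsilon$ and $r$, with the following property. For every sufficiently large $R$ there are $C,\delta_0>0$ such that each $0<\delta<\delta_0$ admits a list of at most $n(q+1)^6$ points $y$ for which the following holds.*

*Let a body with the same joint order have a touch patch $\theta_{j_0}=g'(y)$ over $|y|<1/R$, with $\|g'\|_{C^{q+1}}\le R$. Suppose that $|g'-g|\le\delta$ at the listed points. Refer both chains to their touch over $y=0$. Then, after a similarity,*

$$\max_i|\xi_i'-\xi_i|\le C\delta^{1-\varepsilon}.$$

The proof is given in Appendix D. Here and below, a prime marks a quantity of the competing body. The constants $C$ and $\delta_0$ depend on the true body, $R$ and $\varepsilon$.

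## 6. Discussion

Under the hypotheses of Theorem 1(a), the subjective body schema is as close to the objective one as Section 3.3 permits. In particular, the joint order and the sensor positions, which are inputs to the tactile scheme of [5], are not needed for identifiability. In a humanoid the theorem applies to each path joining two links that can touch.

The procedure also gives a concrete instance of Poincaré's idea. Its first step only differentiates a hypersurface in joint space. Its output is the Lie algebra of rigid motions, although no position, direction or length has been measured.

The results have limits. They concern rigid links and a single point of contact, and they say nothing about untouched skin. Theorem 1 assumes exact data and gives no error bound. The constant in Theorem 3 may be large, because the proof uses high derivatives, and we report no experiments. We also do not classify the exceptional skins for chains outside the scope of Theorem 2.

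## 7. Conclusion

For generic skins, joint angles and one bit of touch determine a revolute chain with distinct consecutive axes exactly when it is spatial and has at least four joints. The axes, their order and the touched surfaces are then fixed up to similarity, offset and the choice of base. For at least six joints in known order, with explicit nondegeneracy and asymmetry conditions, the determination is constructive and stable.

## Appendix A. Facts about twists

**Lemma 1.**

*(i) Revolute twists with at least two distinct axes generate a copy of $\mathfrak{so}(3)$ if the axes are concurrent, a copy of $\mathfrak{se}(2)$ if they are parallel, and $\mathfrak g$ otherwise.*

*(ii) Every automorphism of $\mathfrak g$ is conjugation by a unique similarity.*

*(iii) A spatial chain with $n\ge4$ and distinct consecutive axes has four joints whose twists are independent at almost every posture.*

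*(iv) Let $U\subset\mathfrak g$ have dimension four. The forces $w$ such that $U$ contains the rotation about the line of $w$ form a cone of dimension at most three. At all other forces, the restriction map $\mathcal C\to U^*$ is a submersion.*

*Proof.* (i) The concurrent and parallel cases are immediate. If the axes are not all parallel, the generated algebra maps onto $\mathfrak{so}(3)$. Its translations then form an invariant subspace, which is $0$ or $\mathbb R^3$. In the first case the algebra is the graph of a cocycle $\mathfrak{so}(3)\to\mathbb R^3$. Every such cocycle has the form $\omega\mapsto c\times\omega$ by Whitehead's lemma, so all axes pass through $c$.

(ii) An automorphism preserves the translations, which form the radical. After a rotation it induces the identity on $\mathfrak{so}(3)$. It then acts on translations by a nonzero scalar, which a homothety removes. What remains is a cocycle, which a translation removes. Only the identity similarity commutes with all rigid motions.

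(iii) Suppose that the twists always span at most three dimensions. Let $U_j$ be the span of the first $j$ current twists, at a posture where all the dimensions $\dim U_j$ are maximal. Then $U_{j+1}=U_j$ for some $j$. Turning joint $j$ does not change $U_j$, and by maximality it keeps $\xi_{j+1}(\theta)$ in $U_j$. Hence $U_j$ contains

$$\xi=\xi_j(\theta),\qquad \zeta=\xi_{j+1}(\theta),\qquad [\xi,\zeta],\qquad [\xi,[\xi,\zeta]].$$

Take $\xi=(e_3,0)$ and $\zeta=(\omega,v)$. The two brackets are $(e_3\times\omega,e_3\times v)$ and minus the horizontal part of $\zeta$. For skew axes $v_3\ne0$, and the four twists are independent, which is impossible. Otherwise they span the three-dimensional algebra in (i). This algebra is then $U_n$, so the chain is not spatial. Thus four twists are independent somewhere, and by analyticity almost everywhere.

(iv) In the coordinates $(p,m)$, with $m=x\times p$, the cone $\mathcal C$ is given by $p\cdot m=0$ and $p\neq0$. The annihilator of its tangent space is spanned by the twist $(p,m)$, which is the rotation about the line of $w$. This gives the second claim. The form $\omega\cdot v$ has signature $(3,3)$, so it does not vanish identically on $U$. This gives the first. ∎

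## Appendix B. Proof of Theorem 1

Sections B.1 to B.3 prove part (a).

### B.1. *Jets of touches*

The *jet* of a touch is $(\theta,b,S_A,S_B,T_A,T_B)$, where $S$ and $T$ are the second and third derivatives of the two surfaces at $a$ and $b$. Locally we compute them by writing each surface as a graph over a fixed plane in its own link. The *2-jet* omits $T_A$ and $T_B$.

Represent angles by their sines and cosines. The possible jets of regular touches then form a dense open semialgebraic subset $\mathcal J$ of a connected real algebraic manifold. Call a semialgebraic set *thin* if it has lower dimension than its ambient space. A statement holds *generically* if it holds outside a thin set. A *Nash* map is one that is analytic and semialgebraic.

We use the following standard facts [3].

- Projections of semialgebraic sets are semialgebraic, and their dimensions obey the usual fibre formula.
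- A thin set lies in the zero set of a polynomial that does not vanish identically on the ambient manifold.
- A semialgebraic relation with generically finite fibres is, outside a thin set, locally a disjoint union of graphs of Nash maps.

Fix four joints $I$ as in Lemma 1(iii), and put $E=\{u\in\mathbb R^I:\tau\cdot u=0\}$. In this appendix $Q$ and $N$ denote restrictions to $E$.

**Lemma 2.** *At a generic jet, the following hold.*

*(i) At fixed $\theta$, the map from $b$ to the direction of $\tau_I$ is a submersion.*

*(ii) The form $N$ is not symmetric. On $E$, the maps $da$ and $db$ have rank two and different kernels.*

*(iii) At fixed $(\theta,b)$, the map $(S_A,S_B)\mapsto Q$ has rank five and takes values in the cubic $\det(Q-N)=0$.*

*Proof.* Part (i) follows from Lemma 1(iv). The only twists that fix $b$ are the rotations about its normal line. The same lemma therefore shows that $u\mapsto\eta_u(b)$ generically embeds $E$ as a hyperplane $Y\subset V_b$. By (2), (3) and the symmetry of $Q$,

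$$N(u,v)-N(v,u)=\Omega\big(\eta_u(b),\eta_v(b)\big).$$

This is not zero, because $Y$ is too large to be isotropic. The kernels of $db$ and $da$ correspond to $Y\cap\ell_A$ and $Y\cap\ell_B$. For generic Lagrangian planes these are distinct lines. This proves (ii), and (3) gives $\det(Q-N)=0$.

Now replace $\ell_B$ by the graph of $tL$, where $L:\ell_B\to\ell_A$ and $\sigma=\Omega(L\,\cdot,\cdot)$ is any symmetric form. By (2), both $da(u)$ and $db(u)$ increase by $tL\,db(u)$. So $Q$ increases by $t\,\sigma(db\,\cdot,db\,\cdot)$. These variations are all the symmetric forms that annihilate $\ker db$. Varying $\ell_A$ gives all those that annihilate $\ker da$. The two spaces together have dimension $3+3-1=5$. ∎

**Lemma 3.** *Let $N,N'$ be real $3\times3$ matrices. Suppose that $\det(Q-N)$ and $\det(Q-N')$ both vanish on a five-dimensional semialgebraic set of symmetric matrices $Q$. Then $N'=N$ or $N'=N^T$.*

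*Proof.* Let $N_s$ be the symmetric part of $N$, let $c$ be the axial vector of its skew part, and put $X=Q-N_s$. Then

$$\det(Q-N)=\det X+c^TXc.$$

This cubic is irreducible over $\mathbb C$, because its leading part, the symmetric determinant, is irreducible. The given set is Zariski dense in its zero set. So it divides $\det(Q-N')$, and the two cubics are equal because their leading parts agree. Comparing quadratic terms in $X$ gives $N_s'=N_s$. Comparing linear terms gives $c'=\pm c$. ∎

### B.2. *The residual set*

**Lemma 4.** *For a residual set of pairs $(A,B)$, no polynomial that is nonzero on $\mathcal J$ vanishes on the jets of a nonempty open set of regular touches.*

*Proof.* Let $\mathcal P$ be the finite-dimensional space of functions on $\mathcal J$ given by polynomials of degree at most $d$. Let $O$ belong to a countable base of the product of joint space with the two parameter surfaces. Let $\mathcal U$ be the set of pairs having a regular touch in $O$. Let $\mathcal V\subset\mathcal U$ consist of the pairs for which evaluations at such touches span $\mathcal P^*$. Both sets are open, since regular touches persist under perturbation.

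We show that $\mathcal V$ is dense in $\mathcal U$. The jet of a touch can be moved to any nearby point of $\mathcal J$ by a small change of the surfaces supported near $a$ and $b$. It suffices to add cut-off cubic polynomials to their graphs. By Lemma 2, every nonempty open subset of $\mathcal U$ therefore contains a nonempty open set $\mathcal W$ of pairs having a touch in $O$ with $da\ne0$ and $db\ne0$.

Choose a pair in $\mathcal W$ for which the evaluations span a space of maximal dimension. Choose finitely many touches whose evaluations form a basis of that space. Suppose that some nonzero $P\in\mathcal P$ vanishes at them. Where $da$ and $db$ are nonzero, the level sets of $a$ and $b$ are nowhere dense. So there is a further touch in $O$ whose points on both surfaces are new. Perturb the surfaces near these two points so that $P\ne0$ at the perturbed touch. The chosen touches are unchanged and the dimension increases, a contradiction. Hence the pair lies in $\mathcal V$.

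The union of $\mathcal V$ with the complement of $\overline{\mathcal U}$ is thus open and dense. Intersect these sets over all $d$ and $O$. ∎

Fix such a pair and a patch $H$. We will use two consequences.

- **(G1)** Any thin set of jets can be avoided by shrinking $H$.
- **(G2)** If a Nash function near a jet of $H$ vanishes along $H$, then it vanishes at all nearby jets. Otherwise its zero set would be thin.

### B.3. *Comparison with a second body*

Let $(F',A',B')$ explain $H$, with any joint order. Both torque vectors are normal to $H$. After reversing the competitor's normals if necessary, we can scale its contact force $w'\in\mathcal C$ so that $\tau'=\tau$. Then $w'$ lies in

$$\Gamma(\theta,\tau_I)=\{w'\in\mathcal C:\ \langle w',\xi_i'(\theta)\rangle=\tau_i\ \text{ for } i\in I\}.$$

Equation (3) for the competitor becomes

$$Q-N'(w')=\kappa\,\Omega(da'\,\cdot,\,db'\,\cdot), \tag{B.1}$$

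where $\kappa>0$ is the magnitude of $w'$. The derivative of $\kappa$ drops out on $\tau^\perp$. The form $N'(w')$ is linear in $w'$. Before restriction to $E$, its matrix is strictly triangular in the competitor's joint order.

**Step 1. The competitor is nondegenerate.** Its four twists are generically independent. Otherwise $\tau_I$ would lie in a proper subspace determined by $\theta$, which is a thin condition by Lemma 2(i) and contradicts (G1).

The forces excluded in Lemma 1(iv) have torques $\tau_I$ in a cone of dimension at most three. By (G1) we may assume that $w'$ is not one of them. Then (2) shows that $da'$ and $db'$ have no common kernel in $E$.

Generically $\dim\Gamma\le1$. For each $w'$, the symmetric matrices $Q$ with $\operatorname{rank}(Q-N'(w'))\le1$ form a set of dimension at most three. Indeed, the matrices $xy^T$ with a prescribed skew part form a set of dimension two if that part is nonzero, and three if it is zero. The union over $\Gamma$ has dimension at most four. By Lemma 2(iii) and (G1), we may assume that $Q-N'(w')$ has rank two along $H$.

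By (B.1), its left and right kernels are then spanned by independent vectors $k_A',k_B'\in E$ with

$$da'(k_A')=0,\qquad db'(k_B')=0. \tag{B.2}$$

**Step 2. The 2-jet leaves finitely many candidates for $w'$.** We first show that, generically, $w'\mapsto N'(w')$ is finite-to-one on $\Gamma$. Fix a generic $\theta$. Consider the map that sends $w'\in\mathcal C$ to its torques $\tau_I$ together with the restriction of $N'(w')$ to $\tau_I^\perp$.

Let $\rho$ lie in the kernel of its differential, at a point where all four torques are nonzero. Then $\rho$ annihilates the four twists, and $N'(\rho)$ vanishes on $\tau_I^\perp\times\tau_I^\perp$. The latter means that

$$N'(\rho)_{ij}=\tau_i\tau_j(X_j+Y_i)$$

for some numbers $X_j,Y_i$. Number the four joints in the competitor's order. Triangularity gives $X_j+Y_i=0$ for $i\le j$. Taking $i=1$ and then $j=4$ shows that all the $X_j$ are equal and that all the $Y_i$ equal their negative. So $N'(\rho)=0$, and $\rho$ also annihilates the brackets of the four twists.

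By Lemma 1(i), the span of these twists is not a subalgebra. Together with their brackets they span at least five dimensions. Hence $\rho$ lies in a fixed line, and a fixed line is tangent to $\mathcal C$ only along a hyperplane section. The map is therefore an immersion outside a cone of dimension at most four. That cone meets a generic $\Gamma$ in finitely many points. Elsewhere the fibres of the map are discrete and semialgebraic, hence finite. This proves the claim.

Now fix a generic $(\theta,b)$. Consider the pairs $(w',Q)$ with

$$w'\in\Gamma,\qquad \det(Q-N)=\det(Q-N'(w'))=0.$$

Only finitely many $w'$ have $N'(w')\in\{N,N^T\}$. For each other $w'$, the admissible $Q$ form a set of dimension at most four, by Lemma 3. These other pairs thus form a set of dimension at most five. So the matrices $Q$ that admit infinitely many $w'$ form a set of dimension at most four.

By Lemma 2(iii), a generic 2-jet admits finitely many $w'$. After shrinking $H$, the competitor's force follows one Nash branch,

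$$w'=\Phi(\theta,b,S_A,S_B).$$

The vectors $k_A'$ and $k_B'$ can also be taken to be Nash functions of the 2-jet.

**Step 3. The branch does not depend on the curvatures.** Let $\Phi_B\in\mathcal L$ be the line of $\Phi$, and put $\Phi_A=F'(\theta)^{-1}\Phi_B$. Along $H$ these are the normal lines of $b'$ and $a'$. By (B.2), $\Phi_B$ is stationary in the direction $k_B'$, and $\Phi_A$ is stationary in the direction $k_A'$. By the chain rule, the first statement reads

$$\partial_{S_B}\Phi_B\cdot T_B\big(db(k_B'),\cdot,\cdot\big)+\partial_{S_A}\Phi_B\cdot T_A\big(da(k_B'),\cdot,\cdot\big)+(\text{a Nash function of the 2-jet})=0. \tag{B.3}$$

The second has the same form, with $\Phi_A$ and $k_A'$. By (G2), both identities hold for all nearby jets. In particular $T_A$ and $T_B$ are free variables in them.

For $y\ne0$, the map $T\mapsto T(y,\cdot,\cdot)$ takes the symmetric trilinear forms onto the symmetric bilinear forms. Suppose that $\partial_{S_B}\Phi_B\ne0$ at some nearby jet. Then $\partial_{S_B}\Phi_A\ne0$ as well, and the two identities give $db(k_B')=db(k_A')=0$. This is impossible, since the two vectors are independent and $db$ has rank two on $E$. The same argument applies to $S_A$.

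The magnitude of $\Phi$ is fixed by its torques. Hence $\Phi=\Phi(\theta,b)$.

**Step 4. The four joints are intertwined.** At fixed $(\theta,b)$, the form $N'$ is now constant while $Q$ ranges over a five-dimensional set. Lemma 3 gives $N'=N$ or $N'=N^T$. Since $N\ne N^T$, one alternative holds throughout a neighbourhood. Transposition exchanges the two kernels, and so does reading the competitor backwards. We may therefore assume that $k_B'$ spans $\ker db$ and $k_A'$ spans $\ker da$ on $E$.

Identity (B.3) now says that $\partial_\theta\Phi_B(k_B')=0$ at fixed $b$. The direction $k_B'$ corresponds to $Y\cap\ell_A$. It ranges over an open set of directions in $E$ as $S_A$ varies. Hence $\partial_\theta\Phi_B$ vanishes on $E$.

Fix $b$ and the angles outside $I$, and put $\alpha=\tau_I\cdot d\theta_I$. Each coordinate $f$ of $\Phi_B$ satisfies $df=c\alpha$ for some function $c$. Differentiating gives $c\,d\alpha=0$ on $E$. But $d\alpha(u,v)=N(v,u)-N(u,v)$ is not zero on $E$, so $c=0$. Thus $\Phi_B(\theta,b)$ does not depend on $\theta_I$. By the same argument from the other end, neither does $\Phi_A$, regarded as a function of $(\theta,a)$.

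Take a posture of the shrunken patch as zero for both bodies. By definition,

$$\Phi_B\big(\theta,F(\theta)a\big)=F'(\theta)\,\Phi_A(\theta,a). \tag{B.4}$$

Put $\Psi=\Phi_B(0,\cdot)=\Phi_A(0,\cdot)$. This is a local map from contact elements to lines. By (B.4), it relates the vector field of $\xi_i$ to that of $\xi_i'$ for each $i\in I$.

The $\Psi$-related pairs of twists form a subalgebra of $\mathfrak g\oplus\mathfrak g$. By Lemma 1(i), it projects onto both factors. Since $\mathfrak g$ is transitive on lines, $\Psi$ is a submersion. So $0$ is related only to $0$, and the subalgebra is the graph of an automorphism.

By Lemma 1(ii), after applying a similarity to the competitor, $\Psi$ relates every twist to itself. The rotations about the normal line of $b$ fix $b$, so they fix $\Psi(b)$. Hence $\Psi(b)$ is that normal line, up to orientation.

**Step 5. The other joints and the order.** For $u\in\tau^\perp\subset\mathbb R^n$, put

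$$D(u)=\partial_\theta\Phi_B(u)+\partial_b\Phi_B(db(u)).$$

Along $H$ this is the derivative of a normal line of $B'$, so it has rank at most two. By (G2), the same holds at all nearby jets.

By Step 4, $\partial_b\Phi_B$ is injective on $V_b$ near $\theta=0$. So $D(E)=\partial_b\Phi_B(\ell_B)$ already has dimension two. It follows that

$$\partial_\theta\Phi_B(u)\in\partial_b\Phi_B(\ell_B)\qquad\text{for all }u\in\tau^\perp.$$

This holds for an open set of Lagrangian planes $\ell_B$, whose intersection is zero. Thus $\partial_\theta\Phi_B$ vanishes on $\tau^\perp+\mathbb R^I=\mathbb R^n$. The same holds for $\Phi_A$ at fixed $a$.

Equation (B.4) now says that $F(\theta)$ and $F'(\theta)$ agree on an open set of lines. Hence $F'=F$ near zero, and everywhere by analyticity. In particular, $\xi_i'=\xi_i$ for all $i$. If the orders differed, the competitor would place some joint $i+1$ before joint $i$. The rotations about these two axes would then commute, which is impossible for distinct axes.

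**Step 6. The skins.** The argument applies inside every open subset of the original patch. The direction of reading is the same each time, since it is fixed by the order. So is the similarity, by Lemma 1(ii). The two contact lines therefore agree on a dense subset of $H$, and hence on all of $H$.

So $\nu'=\pm\nu$ and $x'=x+c\nu$ for a function $c$ on $H$. From $\nu\cdot dx=\nu\cdot dx'=0$ we get $dc=0$. This proves part (a). ∎

### B.4. *Proof of part (b)*

Let $n\le3$. Choose an inequivalent chain $F'$ and a point $x_0$ such that $\theta\mapsto F'(\theta)x_0$ is an immersion near a point of $H$. Let $A'$ be the pointed fingertip $x_0$. Let $B'$ be a surface that meets the image of this immersion transversally along the image of $H$. This body explains $H$ locally.

Now let the chain be non-spatial. Represent a contact element by a ray of pairs $(x,p)$. The Hamiltonian flow of a function $G(x,p)$ that is homogeneous of degree one in $p$ preserves $p\cdot dx$, and so locally maps skins to skins. If $G$ is invariant under all the joints, applying this flow to both skins preserves the regular touches.

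For axes through the origin, take $G=|x\times p|$. For axes parallel to $e_3$, take $G=x_3\sqrt{p_1^2+p_2^2}$. Both functions are smooth at the contact, because $\tau\ne0$.

An equivalence between the old and new bodies would use a similarity that commutes with all the joints. In the first case this is a homothety, which preserves $\pm\nu$, whereas the flow turns $\nu$. In the second case it preserves $|\nu_3|$, whereas the flow changes $p_3$ and fixes $p_1$ and $p_2$. Offsets do not change $\nu$. So the bodies are inequivalent for small nonzero flow times. ∎

## Appendix C. Proof of Theorem 2

We first show that the successive positions of a skin determine the joint that moves it.

**Lemma 5.** *Let $\xi,\xi'$ be revolute twists, and let $b=(x,\nu)\in B$ satisfy $\nu\cdot\xi(x)\ne0$. Let $h$ be a local diffeomorphism fixing $0$. If $e^{h(t)\xi'}B=e^{t\xi}B$ near $b$ for all small $t$, then $\xi'=\pm\xi$ and $h(t)=\pm t$, with the same sign.*

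*Proof.* The skins $e^{t\xi}B$ foliate a three-dimensional manifold near $b$, and they are the integral surfaces of $\nu\cdot dx$ on it. Both twists are tangent to this manifold, and hence so is the algebra $\mathfrak n$ that they generate. This algebra preserves $\nu\cdot dx$, so it acts on the one-dimensional space of leaves. The stabilizer of $B$ is a subalgebra of codimension one.

Suppose that the axes are distinct, and apply Lemma 1(i). The algebra $\mathfrak{so}(3)$ has no subalgebra of codimension one. Neither has $\mathfrak g$: such a subalgebra would meet every copy of $\mathfrak{so}(3)$ in at least two dimensions, so it would contain them all. In $\mathfrak{se}(2)$, the only one consists of the translations. If these stabilize $B$, then $\nu$ is parallel to the axis of $\xi$, which contradicts $\nu\cdot\xi(x)\ne0$.

So $\xi'=\pm\xi$. Distinct small values of $t$ give distinct leaves, so $h(t)=\pm t$. ∎

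**Setting.** Let $\mathcal T=\{(x,p):p\ne0\}$, with the form $\lambda=p\cdot dx$ and the functions $\mu_\xi=p\cdot\xi(x)$. Choose the sign of the Poisson bracket so that $\{\mu_\xi,\mu_\eta\}=\mu_{[\xi,\eta]}$. On every open set, the map $\xi\mapsto\mu_\xi$ is injective. Each skin defines a three-dimensional cone, $\hat A$ or $\hat B$, on which $\lambda=0$.

Let $\Lambda$ be the set of pairs $(\theta,\tau)$, where $\theta\in H$ and $\tau$ is a positive multiple of the true torque vector. Each such pair determines a contact force $z_0\in\hat B$ with torques $\tau$. Put $z_j=F_j(\theta)^{-1}z_0$. Since $z_j=e^{-\theta_j\xi_j}z_{j-1}$, we have

$$\tau_j=\mu_{\xi_j}(z_{j-1})=\mu_{\xi_j}(z_j),\qquad z_j^*\lambda=-\sum_{i\le j}\tau_i\,d\theta_i. \tag{C.1}$$

The last expression depends only on $H$. After reversing its normals if necessary, the competitor has maps $z_j'$ on the same $\Lambda$, satisfying the same identities with its own twists.

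**Step 1. A map between the two spaces.** Near the reference touch, $\Lambda$ is the fibre product over $\mathcal T$ of the two maps

$$(\theta_1,\dots,\theta_k,\ z\in\hat B)\mapsto F_k^{-1}z,\qquad (\theta_{k+1},\dots,\theta_n,\ z\in\hat A)\mapsto F_k^{-1}Fz.$$

The sweeping hypotheses say that both are submersions, even when $\theta_{k+1},\dots,\theta_{l-1}$ are held at zero. Hence $z_k$ is a submersion, also on that slice. So are the projections of $\Lambda$ to the two factors.

By (C.1), $z_k'^*d\lambda=z_k^*d\lambda$. This form has rank six and kernel $\ker dz_k$. Its kernel contains $\ker dz_k'$, which has codimension at most six. So the two kernels agree. Therefore $z_k'=\Psi\circ z_k$ for a local diffeomorphism $\Psi$ of $\mathcal T$ that preserves $\lambda$.

**Step 2. The map is a similarity followed by an offset.** On the slice, $z_k=\dots=z_{l-1}$ for each body. So (C.1) gives

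$$\mu_{\xi_i'}\circ\Psi=\mu_{\xi_i}\qquad(k\le i\le l).$$

The twists $\xi_k,\dots,\xi_l$ generate $\mathfrak g$, and $\Psi$ preserves Poisson brackets. Hence there is an injective homomorphism $\varphi:\mathfrak g\to\mathfrak g$ with $\mu_{\varphi(\eta)}\circ\Psi=\mu_\eta$ for all $\eta$. By Lemma 1(ii), applying a similarity to the competitor makes $\varphi$ the identity.

Then $\Psi$ preserves $p$ and $x\times p$, so $\Psi(x,p)=(x+cp/|p|,\ p)$ for a function $c$. Preservation of $\lambda$ gives $dc=0$. After an offset, $z_k'=z_k$ on $\Lambda$.

**Step 3. All the joints.** The projections in Step 1 are open. So $F_k'^{-1}B'=F_k^{-1}B$ near the contact, for all small $\theta_1,\dots,\theta_k$. At zero this gives $B'=B$. Turning one joint at a time and applying Lemma 5 gives $\xi_i'=\xi_i$ for $i\le k$.

In the same way, the second factor gives $A'=A$ and $\xi_i'=\xi_i$ for $i>k$. Finally $z_0'=F_kz_k=z_0$. This proves (a).

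For (b), the competitor's torques in the coordinates $\theta$ are $\dot h_i(\theta_i)\,\mu_{\xi_i'}(z_i')$. The formula for $z_j'^*\lambda$ is unchanged, and so is Step 1. In Step 2 we use only $k<i<l$, with $\dot h_i(0)\xi_i'$ in place of $\xi_i'$. The corresponding true twists still generate $\mathfrak g$. Step 3 then applies with $h_i$ in Lemma 5. ∎

## Appendix D. The procedure and the proof of Theorem 3

**The procedure.** Keep only the joints in $I\cup J$. The two maps in Step 1 of Appendix C are then local diffeomorphisms. Hence so is $z=z_k:\Lambda_0\to\mathcal T$, and $z^*\lambda=-\tau_I\cdot d\theta_I$. This shows that $(\theta_I,\tau_I)$ are canonical coordinates.

By (C.1), $\tau_i=\mu_{\xi_i}\circ z$ holds on $\Lambda_0$ for $k\le i\le l$. It holds on $\Lambda_B=\{\theta_I=0\}$ for $i<k$, and on $\Lambda_A=\{\theta_J=0\}$ for $i>l$. The map $z$ sends these two subsets locally onto $\hat B$ and $\hat A$.

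Steps 1 and 2 of the procedure now follow from Lemma 1(i) and (ii). Asymmetry makes the solution in step 3 unique. Step 4 is the formula for $z^*\lambda$.

**Derivatives from samples.** Choose bracket words $W_1,\dots,W_6$ in $\xi_k,\dots,\xi_l$ that form a basis of $\mathfrak g$. Words of length at most five suffice, since the span grows with the length until it is a subalgebra. Let $f_a=\mu_{W_a}\circ z$ be the corresponding Poisson words in the torques.

Parametrize $\Lambda_0$ by the five angles in $(I\cup J)\setminus\{j_0\}$ and the scale $t$ in $\tau=t(-\nabla g,1)$. Consider the $r$-jets at the reference point of the functions $\tau_i$, $f_a$ and $\{f_a,f_b\}$, and of their restrictions to $\Lambda_A$ and $\Lambda_B$. Near the true values, these jets are smooth functions of the derivatives of $g$ at zero up to an order $d$ that depends only on $r$. Each derivative that occurs involves at most one variable besides the five angles.

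Choose $q\ge d$ with $d/(q+1)\le\varepsilon$, and put $h=\delta^{1/(q+1)}$. For each joint outside $I\cup J$, sample the grid $\{0,h,\dots,qh\}^6$ in that angle and the five angles. If $n=6$, use one five-dimensional grid. This gives at most $n(q+1)^6$ points.

On each grid, the Taylor polynomial of degree $q$ of $g'-g$ is $O(\delta+h^{q+1})=O(\delta)$. The rescaled grid determines polynomials of degree $q$. So the required derivatives of $g'-g$ are $O(\delta h^{-d})=O(\Delta)$, where $\Delta=\delta^{1-\varepsilon}$.

**Twists from derivatives.** Refer the competitor to its touch over $y=0$. For small $\delta$, its form $z'^*d\lambda$ is nondegenerate, so $z'$ is a local diffeomorphism. Its Poisson words are thus $f_a'=\mu_{W_a'}\circ z'$, where $W_a'$ are the same words in its own twists. All the jets listed above differ from the true ones by $O(\Delta)$.

By asymmetry, the $r$-jets of $f_1,\dots,f_6$ are independent on $\Lambda_A$ and on $\Lambda_B$, and hence on $\Lambda_0$. For small $\delta$ the same holds for the competitor, so the $W_a'$ form a basis of $\mathfrak g$. Write

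$$[W_a,W_b]=\sum_e c_{ab}^eW_e,\qquad \xi_i=\sum_a\beta_i^aW_a,$$

and define $c'$ and $\beta'$ in the same way. These coefficients solve the linear systems

$$\{f_a,f_b\}=\sum_e c_{ab}^ef_e,\qquad \tau_i=\sum_a\beta_i^af_a,$$

read as identities between $r$-jets on $\Lambda_0$, $\Lambda_A$ or $\Lambda_B$. The systems have full column rank. Hence $c'-c$ and $\beta'-\beta$ are $O(\Delta)$.

Both $c$ and $c'$ are structure constants of $\mathfrak g$, so they lie in one orbit of $GL_6(\mathbb R)$. This orbit is semialgebraic and homogeneous, and is therefore an embedded submanifold. The orbit map is a submersion onto it and has a smooth local section. So there is a basis $\tilde W_a=W_a+O(\Delta)$ with structure constants $c'$.

The map $W_a'\mapsto\tilde W_a$ is an automorphism of $\mathfrak g$, and by Lemma 1(ii) it comes from a similarity. It sends $\xi_i'$ to

$$\sum_a(\beta')_i^a\,\tilde W_a=\xi_i+O(\Delta).$$

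This proves Theorem 3. ∎
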